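\documentclass{imsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\startlocaldefs
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LN}{\mathcal{L}_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{Staged partitions and the degrees of freedom of a misspecified model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Staged partitions and degrees of freedom}

\begin{abstract}
The degrees of freedom of a misspecified model, that is, the limiting mean of its likelihood ratio statistic, usually vary with the true distribution. For an arbitrary set of positive distributions on a finite space, we prove that they depend only on the support of the true distribution, all supports being allowed, if and only if the set is dense in a staged partition model. These models are curved exponential families which include all square-free staged trees and all discrete Bayesian networks. We also treat smooth models on general sample spaces whose scores satisfy no polynomial equation of degree at most three. If Takeuchi's penalty for such a model equals Akaike's under all small misspecifications, then near a generic parameter its density is a product of affine factors in separate parameters.
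\end{abstract}

\begin{keyword}[class=MSC]
\kwd[Primary ]{62B10}
\kwd[; secondary ]{62H22, 62R01}
\end{keyword}

\begin{keyword}
\kwd{Akaike Information Criterion}
\kwd{Curved Exponential Family}
\kwd{Graphical Model}
\kwd{Misspecification}
\kwd{Staged Tree}
\end{keyword}

\end{frontmatter}

\section{Introduction}

Staged trees describe discrete processes through equalities between conditional probabilities, and they include all discrete Bayesian networks \citep{CGS}. \citet{GLM} showed that they are curved exponential families, in order to justify comparing them by a criterion which charges each model for its number of parameters. In such a comparison most candidates are wrong. The extent to which a wrong model overfits is measured by the trace of \citet{Takeuchi}, which in general differs from the dimension and depends on the unknown truth. We ask for which models it can still be found by counting. Degrees of freedom are customarily adjusted for empty cells \citep{FR}, so we let the count depend on which outcomes can occur. We address this question by 1.\,classifying all discrete models with this property, without assuming smoothness, algebraicity or a parametrization, and by 2.\,determining, on general sample spaces, the local form of the smooth models whose trace equals their dimension, provided that their scores satisfy no polynomial equation of degree at most three. The answer to the first problem is the class of square-free staged trees, enlarged by allowing known weights and by dropping the order of events.

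Takeuchi's trace is the penalty implicit in cross-validation \citep{Stone} and the mean of the limiting law of the likelihood ratio statistic \citep{Vuong}. It reduces to the penalty of \citet{Akaike} when a smooth model is true; \citet{MAR} study the corrections needed at singularities and boundaries. The closest earlier work concerns one-parameter exponential families. There the trace is a ratio of variances which governs the redundancy of plug-in codes \citep{GdR}, and \citet{GK} single out the Bernoulli family as the exception in which misspecification does no harm. Models with a rational maximum likelihood estimator were described by \citet{Huh} and \citet{DMS}. Formulae of their type appear in our proof, as a conclusion rather than a hypothesis. We know of no earlier classification of models by their degrees of freedom which covers curved or singular models.

Our first result shows that regularity is the wrong dividing line for this question. Every discrete Bayesian network has the property, however curved it is, whereas no undirected graphical model has it unless it is decomposable. The method also shows that, among discrete models whose closures contain all point masses, a strictly smaller closed model always overfits more than a larger one under some true distribution.

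\section{Staged Partitions}
\label{sec:SP}

\subsection{Staged trees without an order of events}

Let $\Omega$ be a finite set, $\Delta$ the simplex of distributions on $\Omega$, and $\Delta^\circ$ the set of positive distributions. A \emph{discrete model} is any non-empty set $\M\subseteq\Delta^\circ$. For $u\in\R^\Omega$ and an event $S\subseteq\Omega$ we write $u_S=\sum_{x\in S}u_x$, and $\one_S$ denotes the indicator vector of $S$.

A \emph{staged partition} consists of positive weights $\lambda_x$, $x\in\Omega$, and of $d\ge0$ pairs $(R_i,R_i')$ of non-empty events with $R_i\cap R_i'=\emptyset$, such that
\begin{equation}\label{eq:sp}
p_\theta(x)=\lambda_x\prod_{i:\,x\in R_i}\theta_i\prod_{i:\,x\in R_i'}(1-\theta_i)
\end{equation}
sums to one over $\Omega$ for every $\theta\in(0,1)^d$. The pairs are its \emph{stages}, and the set of all $p_\theta$ is a \emph{staged partition model}. One may think of $d$ independent coins, of which each outcome reveals a subset. Identities of this kind are known in query complexity as fractional subcube partitions \citep{JK}.

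Recall that a staged tree is a probability tree in which vertices in the same stage carry the same edge probabilities. It is \emph{square-free} if no root-to-leaf path meets a stage twice, as is the case for the tree of any discrete Bayesian network. Every square-free staged tree is a staged partition of its set of paths, with all weights equal to one. Indeed, for a stage with labels $t_1,\ldots,t_\kappa$, the sets $S_j$ of paths using the label $t_j$ are disjoint. We replace this stage by the pairs $(S_j,S_{j+1}\cup\dots\cup S_\kappa)$ with parameters $t_j/(t_j+\dots+t_\kappa)$, for $j<\kappa$.

\begin{lemma}\label{lem:basic}
A staged partition model with $d$ stages is a closed $d$-dimensional submanifold of $\Delta^\circ$, and so a curved exponential family. For positive counts $u$ its maximum likelihood estimator is
\begin{equation}\label{eq:mle}
\hat\theta_i(u)=u_{R_i}/u_{R_i\cup R_i'},\qquad i=1,\ldots,d,
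\end{equation}
and $\hat\theta(p_\theta)=\theta$ for all $\theta$.
\end{lemma}

\begin{proof}
Up to a constant, the log-likelihood is the sum of the terms $u_{R_i}\log\theta_i+u_{R_i'}\log(1-\theta_i)$, which gives \eqref{eq:mle}. Differentiating $\sum_xp_\theta(x)=1$ gives $p_\theta(R_i)/\theta_i=p_\theta(R_i')/(1-\theta_i)$, so $\hat\theta(p_\theta)=\theta$. The parametrization thus has a smooth left inverse defined on all of $\Delta^\circ$, and is a closed embedding.
\end{proof}

\begin{example}\label{ex:cycle}
Write $\bar a=1-a$. The five probabilities
\[
(p_1,\ldots,p_5)=(abc,\ \bar a\bar b\bar c,\ a\bar b,\ b\bar c,\ c\bar a)
\]
sum to one and so define a staged partition with three stages. Its model is an open subset of the irreducible cubic $p_1p_2(p_1+\dots+p_5)=p_3p_4p_5$. A staged tree with five leaves and three parameters has exactly one pair of binary vertices in a common stage, so its model lies on a quadric. Hence not every staged partition model is a staged tree model.
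\end{example}

\subsection{Degrees of freedom under misspecification}

The maximized log-likelihood of a discrete model $\M$ is
\[
\Phi(u)=\sup_{p\in\M}\sum_{x\in\Omega}u_x\log p_x,\qquad u\in\R_{\ge0}^\Omega.
\]
This function is finite, convex, lower semicontinuous and homogeneous of degree one. It is therefore continuous on $\Delta$ \citep[Theorem~10.2]{Rock}.

Let $\hat q_N$ be the empirical distribution of $N$ independent draws from $q\in\Delta$. For a function $f$ on $\Delta$ we set
\[
\LN f(q)=2N\bigl(\E f(\hat q_N)-f(q)\bigr).
\]
This operator annihilates linear functions. The number $\delta_N(q)=\LN\Phi(q)$ is twice the expected excess of the maximized log-likelihood over the best expected log-likelihood available in $\M$. In other words, it is the mean of the likelihood ratio statistic against the best approximation of $q$. When the limit exists, we call $\delta(q)=\lim_N\delta_N(q)$ the \emph{degrees of freedom} of $\M$ at $q$.

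If $\Phi$ is twice continuously differentiable near $q\in\Delta^\circ$, then its Hessian annihilates $q$ by homogeneity, and a Taylor expansion gives
\begin{equation}\label{eq:hess}
\delta(q)=\sum_xq_x\,\partial_x^2\Phi(q).
\end{equation}
Suppose in particular that $\M$ is a closed submanifold of $\Delta^\circ$, and that the likelihood for $q$ has a unique and non-degenerate maximum. Let $s(x)$ be the score and $H(x)$ the negative Hessian of $\log p_\theta(x)$ at that maximum. By the implicit function theorem, $\partial_x\partial_y\Phi(q)=s(x)^\top J^{-1}s(y)$ with $J=\E_qH$. Thus \eqref{eq:hess} becomes Takeuchi's trace
\begin{equation}\label{eq:tic}
\delta(q)=\tr(J^{-1}V),\qquad J=\E_qH,\quad V=\E_q\,ss^\top.
\end{equation}
Akaike's criterion replaces this trace by the dimension of $\M$.

\section{Only staged partitions have degrees of freedom fixed by the support}
\label{sec:main}

\subsection{A maximum principle}

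We first show that the function $\delta$ determines $\Phi$ up to a linear term. A \emph{weighting} $c$ assigns a real number $c_S$ to every non-empty event $S$. We say that $S$ \emph{occurs} in $c$ if $c_S\ne0$, and that $c$ is \emph{centred} if $\sum_Sc_S\one_S=0$. For a centred weighting the function
\[
\Psi_c(u)=\sum_Sc_S\,u_S\log u_S
\]
is continuous on $\R^\Omega_{\ge0}$ and homogeneous of degree one.

\begin{lemma}\label{lem:entropy}
If $c$ is centred, then for every $q\in\Delta$
\[
\lim_{N\to\infty}\LN\Psi_c(q)=\sum_{S\cap\,\supp q\ne\emptyset}c_S.
\]
\end{lemma}

\begin{proof}
Let $NY$ be binomial with $N$ trials and success probability $t$. For $0<t<1$, a Taylor expansion at $t$ shows that $2N(\E[Y\log Y]-t\log t)$ tends to $1-t$. For $t=0$ and $t=1$ this expression is zero. The limit is therefore the sum of $c_S(1-q_S)$ over all $S$ with $q_S>0$. Finally, $\sum_Sc_Sq_S=0$ because $c$ is centred.
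\end{proof}

The next lemma is the parabola argument which \citet{BB} used for Bernstein polynomials on an interval.

\begin{lemma}\label{lem:max}
Let $f$ be continuous on $\Delta$, zero at all point masses and positive somewhere. Then there are $q\in\Delta$ and $\gamma>0$ such that $\LN f(q)\le-\gamma$ for all $N$.
\end{lemma}

\begin{proof}
Let $g(q)=1-\sum_xq_x^2$. This function vanishes at the point masses, is positive elsewhere, and satisfies $\LN g=-2g$. For small $\varepsilon>0$ the function $f-\varepsilon g$ has a positive maximum, attained at some $q$ which is not a point mass. At a maximum, $\LN(f-\varepsilon g)(q)\le0$. Hence $\LN f(q)\le-2\varepsilon g(q)$.
\end{proof}

\begin{corollary}\label{cor:compare}
Let $\M$ and $\M'$ be discrete models whose closures contain all point masses. If $\M'$ is not contained in the closure of $\M$, then there are $q\in\Delta$ and $\gamma>0$ such that $\delta_N^{\M}(q)\ge\delta_N^{\M'}(q)+\gamma$ for all $N$.
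\end{corollary}

\begin{proof}
The function $\Phi_{\M'}-\Phi_{\M}$ vanishes at all point masses. At a point of $\M'$ outside the closure of $\M$ it equals the Kullback--Leibler divergence from that point to $\M$, which is positive. Now apply Lemma~\ref{lem:max}.
\end{proof}

\subsection{Products of event counts}

We next find the centred weightings which can come from a model. For $u\in\R^\Omega_{>0}$ set
\[
\psi_c(u)_x=\prod_{S\ni x}u_S^{c_S},\qquad A_c(u)=\sum_S\frac{c_S}{u_S}\,\one_S\one_S^\top.
\]
If $c$ is centred, then $\log\psi_c$ is the gradient of $\Psi_c$, the matrix $A_c$ is its Hessian, and $A_c(u)u=0$. The \emph{rank} of $c$ is the rank of $A_c(u)$ at a generic $u$. The functions $1/u_S$ have distinct poles and so are linearly independent. Thus only the zero weighting has rank zero.

We call a centred weighting \emph{admissible} if there are positive numbers $\lambda_x$ such that
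\begin{equation}\label{eq:adm}
\sum_x\lambda_x\psi_c(u)_x=1\qquad\text{for all }u\in\R_{>0}^\Omega.
\end{equation}
For disjoint non-empty events $R$ and $R'$, the \emph{split} $[R,R']$ is the weighting with value $1$ at $R$ and at $R'$, value $-1$ at $R\cup R'$, and value $0$ elsewhere. It is centred and has rank one.

\begin{proposition}\label{prop:split}
Every admissible weighting of rank $d$ is a sum of $d$ splits.
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=0$ being clear. Let $c\ne0$ be admissible and not a split. We will write $c=c'+c''$ with non-zero centred weightings whose ranks add up to $d$, and then show that both are admissible.

Let $p(u)_x=\lambda_x\psi_c(u)_x$ and $D=\diag p(u)$. Differentiating \eqref{eq:adm} gives $A_c(u)p(u)=0$. Since $A_c$ is the Jacobian of $\log p$, the map $p$ is constant along the solutions of $\dot u=p(u)$. These solutions are therefore straight lines, and $p(u+tp(u))=p(u)$ for $t\ge0$. In terms of the positive analytic functions $r_S(u)=p(u)_S/u_S$, this reads
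\begin{equation}\label{eq:logs}
\sum_Sc_S\one_S\log\bigl(1+t\,r_S(u)\bigr)=0.
\end{equation}
Put two events occurring in $c$ in the same class if they have the same function $r_S$. Let $r_1,\ldots,r_k$ be the distinct functions and $c^1,\ldots,c^k$ the corresponding parts of $c$. At a generic $u$ the numbers $r_j(u)$ are distinct, so the functions $t\mapsto\log(1+tr_j(u))$ are linearly independent. By \eqref{eq:logs}, every $c^j$ is centred.

Let $L_j$ be the span of the indicators in the $j$th class, and let $W_j=\{g\in L_j\mid g^\top u=0\}$. Since $c^j$ is centred, the column space of $A_{c^j}(u)$ lies in $W_j$. Every $g\in L_j$ satisfies $g^\top p(u)=r_j(u)\,g^\top u$ identically in $u$. Differentiating this identity yields
\begin{equation}\label{eq:eigen}
A_c(u)Dg=r_j(u)\,g\qquad\text{for all }g\in W_j.
\end{equation}
We fix a generic $u$ and distinguish two cases.

Case 1: $k\ge2$. By \eqref{eq:eigen} the spaces $W_j$ lie in different eigenspaces of one matrix, so their sum is direct. Ranks of symmetric matrices with independent column spaces are additive. We can thus take $c'=c^1$ and $c''=c-c^1$.

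Case 2: $k=1$. By \eqref{eq:eigen} the column space of $A_c(u)$ is all of $W_1$, so $\dim W_1=d$. Since $c$ is centred and non-zero, some event $U$ has $c_U<0$. Some proper subset $R$ of $U$ also occurs in $c$. Otherwise every other event occurring in $c$ would meet $\Omega\setminus U$, and for $x\in U$ we would have $p(\one_{\Omega\setminus U}+\varepsilon\one_U)_x\to\infty$ as $\varepsilon\to0$, contradicting \eqref{eq:adm}. Set
\[
R'=U\setminus R,\qquad c'=[R,R'],\qquad c''=c-c',\qquad g=\frac{\one_R}{u_R}-\frac{\one_{R'}}{u_{R'}}.
\]
Both $\one_R$ and $\one_{R'}$ lie in $L_1$. Hence $g\in W_1$, and $\one_R^\top Dg=r_1(u)=-\one_{R'}^\top Dg$. It follows that $A_{c'}(u)Dg=r_1(u)g$, and so $A_{c''}(u)Dg=0$ by \eqref{eq:eigen}. The column space of $A_{c''}(u)$ therefore lies in $W_1$ and is orthogonal to $Dg$. It does not contain $g$, because $g^\top Dg>0$. So $c''$ has rank at most $d-1$, and exactly $d-1$ because $c'$ has rank one. It is non-zero because $c$ is not a split.

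In both cases, consider $F(u,v)=\log\psi_{c'}(u)+\log\psi_{c''}(v)$. Its Jacobian has rank at most $d$ everywhere. Its restriction to the diagonal $u=v$ is $\log\psi_c$, which has rank $d$ at a generic point $u_0$. By the constant rank theorem, $F$ maps a neighbourhood of $(u_0,u_0)$ onto a $d$-dimensional manifold, in which the image of the diagonal contains a neighbourhood of $F(u_0,u_0)$. Hence \eqref{eq:adm} implies
\[
\sum_x\lambda_x\,\psi_{c'}(u)_x\,\psi_{c''}(v)_x=1
\]
near $(u_0,u_0)$, and by analyticity for all positive $u$ and $v$. Fixing $v$ shows that $c'$ is admissible, and fixing $u$ does the same for $c''$. The induction hypothesis applies to both.
\end{proof}

\subsection{The classification}

We can now prove our main result. Its first condition does not ask that the degrees of freedom be integers, or that the model have a dimension at all.

\begin{theorem}\label{thm:main}
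For any non-empty set $\M\subseteq\Delta^\circ$ the following are equivalent.
\begin{itemize}
\item[(a)] The limit $\delta(q)$ exists for every $q\in\Delta$, is finite, and depends only on the support of $q$.
\item[(b)] $\M$ is a dense subset of a staged partition model.
\end{itemize}
In this case $\delta(q)$ is the number of stages for which both $q_{R_i}$ and $q_{R_i'}$ are positive. In particular, it equals the dimension for every $q\in\Delta^\circ$.
\end{theorem}

\begin{proof}
Assume (b). Passing to a dense subset does not change $\Phi$. By Lemma~\ref{lem:basic} and continuity,
\begin{equation}\label{eq:form}
\Phi(u)=\sum_xu_x\log\lambda_x+\Psi_c(u)
\end{equation}
with $c=\sum_i[R_i,R_i']$. By Lemma~\ref{lem:entropy}, the $i$th split contributes one to $\delta(q)$ if the support of $q$ meets both $R_i$ and $R_i'$, and zero otherwise. This proves (a) and the final claims.

Conversely, let $\delta(q)=\rho(\supp q)$ for all $q$, and set $\rho(\emptyset)=0$. By M\"obius inversion there is a weighting $c$ with $\sum_{S\subseteq B}c_S=\rho(\Omega)-\rho(\Omega\setminus B)$ for all $B\subseteq\Omega$. Equivalently,
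\[
\rho(B)=\sum_{S\cap B\ne\emptyset}c_S.
\]
A sample from a point mass is not random, so $\rho(\{x\})=0$ for all $x$. This says that $c$ is centred.

Let $\log\lambda_x$ be the value of $\Phi$ at the point mass at $x$, and let $f$ be the difference of the two sides of \eqref{eq:form}. Then $f$ is continuous on $\Delta$ and vanishes at all point masses. By Lemma~\ref{lem:entropy}, $\LN f(q)\to0$ for every $q$. Lemma~\ref{lem:max}, applied to $f$ and to $-f$, gives $f=0$. By homogeneity, \eqref{eq:form} holds for all $u\ge0$.

For positive $u$, the likelihood attains its supremum at some point $\hat p$ of the closure of $\M$, and $\hat p$ is positive. The linear function $v\mapsto v^\top\log\hat p$ lies below $\Phi$ and touches it at $u$. By \eqref{eq:form}, $\Phi$ is differentiable at $u$, so $\log\hat p$ is its gradient. Thus
\[
\hat p(u)_x=\lambda_x\psi_c(u)_x.
\]
Since $\hat p(u)$ is a distribution, $c$ is admissible. Moreover, every $p\in\M$ maximizes the likelihood for $u=p$. So the image of $\hat p$ contains $\M$ and lies in the closure of $\M$.

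By Proposition~\ref{prop:split}, $c=\sum_{i=1}^d[R_i,R_i']$ where $d$ is the rank of $c$. In the notation of \eqref{eq:sp} and \eqref{eq:mle}, this means that $\hat p(u)=p_{\hat\theta(u)}$. The map $\hat p$ has generic rank $d$, so $\hat\theta$ has generic rank $d$ too, and its image has an interior point. The polynomial identity $\sum_xp_\theta(x)=1$ holds on that image and therefore for all $\theta$. We have thus found a staged partition. By Lemma~\ref{lem:basic} its model is the image of $\hat p$, in which $\M$ is dense.
\end{proof}

\begin{example}\label{ex:three}
The binary collider $X\to Z\leftarrow Y$ is a curved family which is not regular. It has $\delta(q)=6$ for every positive $q$, whether or not $X$ and $Y$ are independent. If the support of $q$ is the event $\{X=Y\}$, then $\delta(q)=4$, whereas the saturated model has $\delta(q)=3$. This is an instance of Corollary~\ref{cor:compare}.

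Two tosses $X_1,X_2$ of one coin form a staged tree which is regular but not square-free. If both tosses have the same marginal under $q\in\Delta^\circ$, then \eqref{eq:tic} gives $\delta(q)=1+\operatorname{corr}_q(X_1,X_2)$.

The genetic linkage model $p_\theta=(2+\theta,\,1-\theta,\,1-\theta,\,\theta)/4$ is affine in $\theta\in(0,1)$. Hence $H=s^2$ and $\delta(q)=1$ for all positive $q$. On the support $\{1,2\}$, however, $\delta(q)=1$ if $q_1>2q_2$ and $\delta(q)=0$ if $q_1<2q_2$. So distributions with zeros cannot be omitted from condition (a).
\end{example}

They can be omitted when the maximum likelihood estimator is rational, as it is for every staged tree, square-free or not.

\begin{corollary}\label{cor:rational}
A discrete model with a rational maximum likelihood estimator has constant degrees of freedom on $\Delta^\circ$ if and only if it is a staged partition model.
\end{corollary}

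\begin{proof}
By \citet[Theorem~1 and Lemma~3]{DMS}, such a model is the image of its estimator, and $\hat p(u)_x$ is a constant multiple of $\prod_h(h^\top u)^{h_x}$. Here $h$ runs over finitely many pairwise non-proportional integer vectors with sum zero. As $\log\hat p$ is the gradient of $\Phi$, equation \eqref{eq:hess} gives
\[
\delta(q)=\sum_h\frac{\sum_xh_x^2q_x}{\sum_xh_xq_x}.
\]
If this is constant, then it has no poles, so each numerator is a multiple of its denominator. Each $h$ is then a multiple of an indicator vector. Hence $\Phi$ has the form \eqref{eq:form} with $c$ centred, and (a) holds by Lemma~\ref{lem:entropy}. Both directions now follow from Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:main} also locates property (a) among the regular, curved and stratified families of \citet{GHKM}.

\begin{corollary}
A model which is closed in $\Delta^\circ$ and satisfies (a) is a curved exponential family with a rational maximum likelihood estimator. Every discrete Bayesian network satisfies (a). A discrete undirected graphical model satisfies (a) if and only if it is decomposable.
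\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}. Decomposable models are Bayesian networks. Conversely, let an undirected graphical model satisfy (a). Its closure contains all point masses, so all weights $\lambda_x$ equal one and its estimator is a rational function with rational coefficients. By \citet[Theorem~4.4]{GMS}, an undirected graphical model whose maximum likelihood estimates are always rational is decomposable.
\end{proof}

\section{Smooth models with unconstrained scores}
\label{sec:smooth}

The linkage model shows that a second mechanism is at work when only positive distributions are considered. We now prove that, for models whose scores are sufficiently varied, this mechanism and products of it are the only ones. The argument is local and does not need a finite sample space.

Let $\mathcal X$ be a topological space with a Borel measure which is positive on non-empty open sets. Let $p_\theta$, for $\theta$ in an open set $\Theta\subseteq\R^d$, be positive densities such that $\ell=\log p_\theta(x)$ is smooth in $\theta$ for every $x$. We write $s$ for the score, $H$ for the negative Hessian of $\ell$, and $\E$ for expectation under $p_\theta$. We assume the following for every $\theta$.
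\begin{itemize}
\item[(R)] The functions $s$ and $H$ are continuous in $x$, both $ss^\top$ and $H$ are integrable, $\E s=0$, and $\E H=\E\,ss^\top$.
\item[(N)] No non-zero polynomial of degree at most three vanishes on $\{s(x)\mid x\in\mathcal X\}$.
\end{itemize}
Condition (N) holds for instance when the range of the score has an interior point. It fails for staged partitions, where each component of the score takes at most three values.

A \emph{small misspecification} at $\theta$ is a density $q=(1+h)p_\theta$, where $h$ is measurable, $\E h=0$, $\E[hs]=0$, and $\sup|h|$ is sufficiently small. Then $\E_qs=0$ and $\E_qH$ is positive definite. So the trace $\tr(J^{-1}V)$ of \eqref{eq:tic} is defined at $\theta$ and does not depend on the choice of coordinates.

\begin{theorem}\label{thm:smooth}
Assume (R) and (N). Suppose that $\tr(J^{-1}V)=d$ for all small misspecifications at all $\theta$. Then near every point of a dense open subset of $\Theta$ there are coordinates $t=(t_1,\ldots,t_k)$, with $t_j\in\R^{d_j}$, in which
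\begin{equation}\label{eq:product}
p_t(x)=\prod_{j=1}^kf_j(t_j,x)\qquad\text{with each $f_j$ affine in $t_j$.}
\end{equation}
Conversely, the trace equals $d$ wherever such a representation holds.
\end{theorem}

\begin{proof}
Under \eqref{eq:product}, $H$ is the block-diagonal part of $ss^\top$. So $J$ is the block-diagonal part of $V$, and $\tr(J^{-1}V)=d$. We prove the other direction in four steps. In the first three we fix $\theta$ and choose linear coordinates with $\E\,ss^\top=I$. The space $\mathcal S$ of symmetric matrices carries the trace inner product.

\emph{Step 1: $H$ is a quadratic function of the score.} Let $\mathcal P$ be the linear space of all pairs $(J,V)=(\E[hH],\E[hss^\top])$, where $h$ is bounded and measurable with $\E[hs]=0$. Multiples of the pairs coming from small misspecifications fill a neighbourhood of $(I,I)$ in $\mathcal P$. Hence the rational identity $\tr(J^{-1}V)=d$ holds on $\mathcal P$ wherever $J$ is invertible.

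If a continuous integrable function $\phi$ satisfies $\E[h\phi]=0$ for all these $h$, then $\phi$ is a linear combination of the components of $s$. By (N), it follows that the second projection of $\mathcal P$ is all of $\mathcal S$. Let $\J$ be the first projection, and $\J'$ the span of the inverses of its invertible elements. Expanding $(I-zJ)^{-1}$ in $z$ shows that $\J'$ contains all powers of all $J\in\J$. The space $\mathcal K=\{V\mid(0,V)\in\mathcal P\}$ is orthogonal to $\J'$ by the trace identity. Therefore
\[
\dim\mathcal S\le\dim\mathcal P=\dim\J+\dim\mathcal K\le\dim\J+\dim\mathcal S-\dim\J'\le\dim\mathcal S.
\]
Equality holds throughout. So $\J'=\J$, and $\mathcal P$ is the graph $J=\Pi(V)$ of a linear map $\Pi$ with image $\J$, kernel $\J^\perp$ and $\Pi(I)=I$. Applying the remark on $\phi$ to the entries of $H-\Pi(ss^\top)$ gives
\begin{equation}\label{eq:riccati}
H=\Pi(ss^\top)+\text{terms linear in }s.
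\end{equation}
The coefficients in \eqref{eq:riccati} do not depend on $x$. They are smooth in $\theta$, because by (N) they can locally be solved for from finitely many values of $x$.

Set $G=\Pi(ss^\top)$. The derivative of \eqref{eq:riccati} in a direction $a\in\R^d$ is a polynomial in $s$ whose cubic part is $-T_a$, where
\[
T_a=\Pi\bigl(Ga\,s^\top+s\,(Ga)^\top\bigr)\in\J.
\]
Third derivatives of $\ell$ are symmetric. By (N), the trilinear form $T(a,b,c)=b^\top T_ac$ is therefore symmetric for every $s\in\R^d$.

\emph{Step 2: $\J$ is a full space of block-diagonal matrices.} The space $\J$ is closed under powers, so it is a Jordan algebra, as in the theory of \citet{Jensen}. That is, with $X$ and $Y$ it contains $XY+YX$. It then also contains $XYX$ and the spectral projections of $X$.

Let $\pi$ be the orthogonal projection of $\mathcal S$ onto $\J$. If $F$ is the spectral projection of $\pi(ss^\top)$ for an eigenvalue $\mu$, then $\mu\tr F=s^\top Fs$. Thus $\pi(ss^\top)$ is positive semidefinite, and its kernel is orthogonal to $s$.

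Write the inverse of $\Pi|_\J$ as $1+K$. Then $KI=0$, and $\tr(J^{-1}KJ)=0$ for all invertible $J\in\J$. So the maps $e^{zK}$, $z\in\R$, fix $I$ and preserve the determinant on $\J$. They therefore preserve eigenvalues, and
\[
G=\int_0^\infty e^{-z}\,e^{-zK}\bigl(\pi(ss^\top)\bigr)\,dz
\]
is the integral of a continuous family of positive semidefinite matrices. Its kernel lies in that of $\pi(ss^\top)$, so
\begin{equation}\label{eq:kernel}
Gv=0\quad\text{implies}\quad s^\top v=0.
\end{equation}

Let $P$ be a minimal non-zero projection in $\J$, so that $PXP$ is a multiple of $P$ for every $X\in\J$. Suppose that $P$ has rank at least two. For each $s$ there is a vector $w$ with $PT_aP=(w^\top a)P$ for all $a$. Let $b$ be a unit vector in the range of $P$. The symmetry of $T$ gives $T_bP=wb^\top$, and so $PT_b^2P=|w|^2bb^\top$. This must be a multiple of $P$, whence $w=0$. Let $Q$ be the image of $P$ under the adjoint of $\Pi$. Then $0=\tr(PT_a)=2a^\top GQs$ for all $a$. By \eqref{eq:kernel}, $s^\top Qs=0$ for all $s$, so $Q=0$. But $\tr Q=\tr(P\,\Pi(I))=\tr P$, a contradiction.

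Hence $I$ is a sum of rank-one projections in $\J$, and in a suitable orthonormal basis $\J$ contains all diagonal matrices. By closure under $XYX$, it is then spanned by these and by the matrices $e_ae_b^\top+e_be_a^\top$ which it contains. By closure under $XY+YX$, the corresponding pairs $(a,b)$ form an equivalence relation. So $\J$ consists of all symmetric matrices which are block-diagonal for some decomposition of $\R^d$.

\emph{Step 3: $\Pi=\pi$.} The maps $e^{zK}$ preserve $\tr X^2$ and $\tr X^3$, so by polarization they are automorphisms of the Jordan algebra $\J$. Thus $K$ is a derivation. Every derivation of a finite-dimensional semisimple real Jordan algebra is a sum of commutators of multiplication operators \citep{Jacobson}. Here this means that $KX=\omega X+X\omega^\top$ for a skew-symmetric block-diagonal matrix $\omega$.

Within one block choose a basis of complex eigenvectors $v_a$ of $\omega^\top$, with purely imaginary eigenvalues $\mu_a$. Put $s_a=v_a^\top s$ and $m_{ab}=1/(1+\mu_a+\mu_b)$. Then $v_a^\top Gv_b=m_{ab}s_as_b$ and
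\[
T(v_a,v_b,v_c)=m_{bc}(m_{ab}+m_{ac})\,s_as_bs_c.
\]
Symmetry in $a$ and $b$ gives $m_{bc}=m_{ac}$, that is, $\mu_a=\mu_b$. A real skew-symmetric matrix with a single eigenvalue is zero. Hence $K=0$ and $\Pi=\pi$.

\emph{Step 4: integration.} We now let $\theta$ vary. Let $P_1,\ldots,P_k$ be the projections of the tangent space onto the blocks. Their span is the space of matrices $Y$ for which $\Pi(V)Y$ is symmetric for all $V$. This is the kernel of a linear system which is smooth in $\theta$, so its dimension is locally constant on a dense open set. There the $P_j$ are locally smooth, being the spectral projections of a generic smooth section of the kernel.

The linear terms in \eqref{eq:riccati} define a torsion-free connection $\nabla$ which does not depend on $x$. Regarding $s=d\ell$ as a one-form, equation \eqref{eq:riccati} becomes
\begin{equation}\label{eq:cov}
(\nabla s)(Y,Z)=-\sum_js(P_jY)\,s(P_jZ).
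\end{equation}
The covariant derivative of the right-hand side along $X$ is a cubic form in $s$ minus the quadratic form
\[
C(X,Y,Z)=\sum_j\Bigl[s\bigl((\nabla_XP_j)Y\bigr)s(P_jZ)+s(P_jY)\,s\bigl((\nabla_XP_j)Z\bigr)\Bigr].
\]
The covariant derivative of the left-hand side is symmetric in $X$ and $Y$ up to a curvature term, which is linear in $s$. By (N), $C(X,Y,Z)=C(Y,X,Z)$ as polynomials in $s$. For $Y$ and $Z$ in block $i$ and $X$ in block $j\ne i$, this reads
\begin{multline*}
s\bigl((\nabla_XP_i)Y\bigr)s(Z)+s(Y)\,s\bigl((\nabla_XP_i)Z\bigr)\\
=s\bigl((\nabla_YP_i)X\bigr)s(Z)+s(X)\,s\bigl((\nabla_YP_j)Z\bigr).
\end{multline*}
The derivative of a projection maps its range into its kernel and its kernel into its range. So, in the variables of block $i$, the left-hand side has degree one and the two terms on the right have degrees two and zero. Each of the three must vanish. The last one gives $(\nabla_YP_j)Z=0$, and the left-hand side with $Z=Y$ gives $(\nabla_XP_i)Y=0$. Together these say that every block is parallel under $\nabla$.

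As $\nabla$ has no torsion, every sum of blocks is integrable, and there are local coordinates $t_1,\ldots,t_k$ adapted to the blocks. For coordinate fields $Y$ and $Z$ from different blocks, $\nabla_YZ=\nabla_ZY$ lies in both blocks and so is zero. By \eqref{eq:cov} the mixed derivatives of $\ell$ vanish, so that $p_t(x)=\prod_jf_j(t_j,x)$.

Finally, on a slice where only $t_j$ varies, \eqref{eq:cov} gives $\nabla dp=p\,(\nabla s+s\otimes s)=0$. A solution of $\nabla df=0$ on a connected slice is determined by its value and differential at one point. The solutions thus form a space of dimension at most $d_j+1$, which contains the constants and all the functions $f_j(\cdot,x)$. By (N), the differentials of these functions span the cotangent space of the slice. We take $d_j$ of them as new local coordinates, and all the others are then affine.
\end{proof}

The staged partitions \eqref{eq:sp} are themselves of the form \eqref{eq:product}, so Theorems~\ref{thm:main} and~\ref{thm:smooth} lead to the same shape from different hypotheses. The first uses distributions with zeros and the second uses (N). We have not been able to dispense with both at once.

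\begin{conjecture}
A closed submanifold of $\Delta^\circ$ whose degrees of freedom equal its dimension at every $q\in\Delta^\circ$ has the form \eqref{eq:product} near a generic point.
\end{conjecture}

\end{document}
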